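# Aftershocks: The Exact Cost of Inner Product Manipulation under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner product manipulation attacks make a robust gradient aggregate point uphill for one round. We determine how much damage such rounds can accumulate under interpolation, where the gradient noise vanishes at the optimum. Suppose every update follows a loss that is within a factor $1\pm\alpha$ of the true one. For least squares with condition number $\kappa$, the attacker can multiply the loss by $\Theta(\kappa^{\gamma})$, and the worst-case last-iterate rate is $\Theta(T^{-1+\gamma})$, where

$$\gamma=\frac{1-\sqrt{1-\alpha^2}}{1+\sqrt{1-\alpha^2}}.$$

For smooth convex losses the exponent is $\alpha$, in the limit of small steps. In Gaussian regression, any fraction $\delta>0$ of Byzantine workers can mount the attack against every consistent aggregation rule. In the noiseless single-sample model, the best exponent that such a rule can guarantee is $\Theta(\delta^2)$ for small $\delta$.

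## 1 INTRODUCTION

Byzantine-tolerant stochastic gradient descent (SGD) replaces the average of the workers' gradients by a robust aggregate. Xie, Koyejo and Gupta (2019) observed that an aggregate can be close to the true gradient and still have a negative inner product with it. They proved this for the coordinate-wise median and for Krum, with almost half of the workers Byzantine.

Their account of why the attack works rests on a noise floor. As training converges, the gradient shrinks while its variance does not, so the attacker eventually overpowers it. Under *interpolation*, where one model fits every example, this argument breaks down. The noise shrinks with the loss, and so does the room in which the attacker can hide. The sign of one inner product also stops being decisive: it can be negative in a run that approaches the optimum at every step.

The right question in this setting concerns whole trajectories. How far can the loss be pushed back up? The natural guess is a constant factor. Reweighting the examples once and for all by factors in $[1-\alpha,1+\alpha]$ raises the loss of small-step gradient descent by at most $(1+\alpha)/(1-\alpha)$, because the reweighted loss still decreases.

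This guess is false when the manipulation changes over time. Error in a slow direction of the loss can be used to create error in a faster direction. That increases the loss, which enlarges the attacker's room for the next transfer. The gains compound across time scales and peak at a chosen round. Our contributions are:

- We find the exact exponent of this effect for least squares. The upper and lower bounds match up to constants depending only on $\alpha$, for every step size $\eta\le 1/L$ (Theorems 1 and 2). For small $\alpha$ the exponent is about $\alpha^2/4$.
- We show that quadratics are not the worst case. For $L$-smooth convex losses the exponent lies between $\alpha$ and $\alpha+\eta L$ (Theorems 3 and 4).
- We realize both attacks against the median and Krum using only copies of honest gradients. On i.i.d. Gaussian data, we realize the first against every consistent rule, with any positive Byzantine fraction (Theorems 5 and 6).
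- For noiseless Gaussian regression, we give a rule whose exponent is optimal up to a constant factor. It converges linearly under a Byzantine fraction independent of $\kappa$ (Theorem 7).

## 2 RELATED WORK

Krum is due to Blanchard et al. (2017), and Yin et al. (2018) analyze the coordinate-wise median. Baruch et al. (2019) hide an attack inside the honest variance. Karimireddy et al. (2021) prove that such biases cause an error floor, and Dorfman et al. (2024) study attackers whose identities change. Boudou et al. (2025) separate Byzantine failures from data poisoning in terms of stability. Our attack needs no error floor. When there is one, the attack multiplies it by an unbounded factor.

Karimireddy et al. (2022) introduce the copying attack used in Section 6.1. They also prove exact convergence when the variance is at most $B^2\|\nabla F\|^2$ and the Byzantine fraction is $O(1/B^2)$. Allouah et al. (2023) show that this order is necessary under that assumption alone, and Gaucher et al. (2026) develop the theory through inexact gradients. In single-sample Gaussian regression $B^2\ge\kappa$, so these guarantees cover a fraction $O(1/\kappa)$. The guarantees for robust gradient descent of Prasad et al. (2020) also degrade with $\kappa$, although estimators that see the raw samples need not (Gao, 2020). Work on Euclidean relative gradient error, such as Vasin and Gasnikov (2026), concerns a regime in which the inner product is never negative.

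Without an attacker, last-iterate rates near $1/T$ under interpolation are known (Varre et al., 2021; Attia et al., 2025). Evron et al. (2022) show severe forgetting under adversarial orderings of unrestricted regression tasks. Rough time dependence is also known to destroy maximal regularity of parabolic equations (Fackler, 2017). To our knowledge, the exponents obtained here are new.

We borrow several techniques. Our quadratic potential uses a multiplier on the error constraint, as in Lessard et al. (2016). Davis and Drusvyatskiy (2019) use Moreau envelopes as potentials. Our convex bounds build on ideas from the nonsmooth last-iterate analyses of Harvey et al. (2019) and Zamani and Glineur (2023). Our defense is a minimum-distance estimator (Donoho and Liu, 1988; Zhu et al., 2022).

## 3 PRELIMINARIES

### 3.1 SGD UNDER INTERPOLATION

A server minimizes a convex function $F:\mathbb R^d\to[0,\infty)$ with $F(x^*)=0$. For the analysis we translate so that $x^*=0$. In round $t$, the server receives $m$ vectors and updates

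$$x_{t+1}=x_t-\eta g_t,\qquad g_t=\mathtt{Aggr}(\tilde v_1,\dots,\tilde v_m).$$

Write $\|x\|_H^2=\langle x,Hx\rangle$. A *quadratic loss* is $F(x)=\frac12\|x\|_H^2$, where $H$ is symmetric with spectrum in $[\mu,L]$ and $\mu>0$. We put $\kappa=L/\mu$.

Our statistical example is *Gaussian regression*. A sample consists of $a\sim N(0,H)$ and $y=\langle a,x^*\rangle+\sigma\zeta$, with $\zeta\sim N(0,1)$ independent. In every round, each worker averages $a(\langle a,x\rangle-y)$ over $n$ fresh samples. The excess risk is the quadratic loss above. Interpolation is the case $\sigma=0$.

### 3.2 THREAT MODEL

We use the threat model of Xie et al. (2019).

**Definition 1.** In each round, the attacker sees everything held by the workers and the server, and replaces at most $q<m/2$ of the $m$ correct gradients. The replaced indices may differ between rounds.

The following notation is used throughout, with $0<\alpha<1$.

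| Notation | Meaning |
|---|---|
| $h$ | Normalized step size $\eta L$ |
| $c,\ b$ | $c=\sqrt{1-\alpha^2}$ and $b=1+c$ |
| $\gamma$ | $(1-c)/(1+c)=\alpha^2/b^2$ |

Note that $b\gamma=1-c$, $\ b(1+\gamma)=2$, $\ b^2-\alpha^2=2bc$, and $\alpha^2/4\le\gamma\le\alpha^2$.

## 4 DEFENSE TECHNIQUES

### 4.1 MEDIAN AND KRUM

$\mathtt{Median}$ takes the median in each coordinate. $\mathtt{Krum}$ scores each input by the sum of its squared distances to the $m-q-2$ closest other inputs, and returns an input of least score.

### 4.2 CONSISTENT RULES

**Definition 2.** Fix $n$ and $\sigma$. A rule, defined for all $m$ and $d$, is *consistent* if the following holds in every Gaussian regression model with these parameters. Given $m$ correct gradients at $x$, its output converges in probability to $H(x-x^*)$ as $m\to\infty$, uniformly for $x$ in compact sets.

This places no restriction on running time or on the treatment of corrupted inputs.

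### 4.3 MINIMUM DISTANCE

For $H\succ0$ and $x\in\mathbb R^d$, let $P_{H,x}$ be the law of $a\langle a,x\rangle$ with $a\sim N(0,H)$. Let $D(P,P')=\sup_A|P(A)-P'(A)|$, where $A$ ranges over halfspaces.

**Definition 3.** Let $\hat P$ be the empirical law of the inputs. The rule $\mathtt{MinDist}$ chooses $(H',x')$ minimizing $D(\hat P,P_{H',x'})$ to within $1/m$, and returns $H'x'$.

The rule needs no knowledge of $H$ or $x^*$.

## 5 ATTACK TECHNIQUES

We first measure the freedom that a defense leaves to the attacker. We then determine the most damaging use of that freedom.

### 5.1 FROM INNER PRODUCTS TO DISTORTION

**Definition 4.** A loss $F'$ is *$\alpha$-similar* to $F$ if $(1-\alpha)F\le F'\le(1+\alpha)F$ everywhere. A run has *distortion $\alpha$* if $g_t=\nabla F_t(x_t)$ in every round, for some $F_t$ that is $\alpha$-similar to $F$. The run is *quadratic* if $F$ is a quadratic loss and every $F_t$ is a quadratic form. It is *convex* if every $F_t$ is convex and $L$-smooth.

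For example, a run has distortion $\alpha$ if the workers' losses are $\alpha$-similar to $F$ and every aggregate lies in the convex hull of their gradients.

For a quadratic loss, put $s_t=H^{1/2}x_t$, $e_t=H^{-1/2}g_t-s_t$ and $\Lambda=\eta H$. Then

$$F(x_t)=\tfrac12\|s_t\|^2,\qquad s_{t+1}=(I-\Lambda)s_t-\Lambda e_t. \tag{1}$$

**Lemma 1.** *A run on a quadratic loss is a quadratic run of distortion $\alpha$ if and only if $\|e_t\|\le\alpha\|s_t\|$ for all $t$. If $d\ge2$, the Hessian of $F_t$ can then be taken to be $H_t=H^{1/2}(I+\Delta_t)H^{1/2}$, where $\Delta_t$ is symmetric with eigenvalues $r_t,-r_t,0,\dots,0$ and $0\le r_t\le\alpha$.*

*Proof.* With the Hessian written in this form, similarity means $\|\Delta_t\|\le\alpha$, and $g_t=H_tx_t$ means $e_t=\Delta_ts_t$. This proves necessity. Sufficiency is immediate if $e_t=0$ or $d=1$. Otherwise, take a plane containing $s_t$ and $e_t$, and the reflection of that plane sending $s_t/\|s_t\|$ to $e_t/\|e_t\|$. Multiply it by $\|e_t\|/\|s_t\|$ and extend it by zero. ∎

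**Remark 1.** The smallest possible value of $\langle\nabla F(x_t),g_t\rangle$ is $\langle s_t,Hs_t\rangle-\alpha\|Hs_t\|\|s_t\|$. Suppose $H$ has condition number exactly $\kappa$. By the Kantorovich inequality and its equality case, this value is negative at some point exactly when $\alpha>2\sqrt\kappa/(1+\kappa)$. Thus every fixed distortion permits inner product manipulation once $\kappa$ is large.

### 5.2 LEAST SQUARES

The following theorem gives the attack.

**Theorem 1.** *Let $h\le1$ and let $T$ be an integer with $\kappa:=hT\ge2$. There is a quadratic run of distortion $\alpha$, in dimension $2\le d\le T+3$, with spectrum in $[L/\kappa,L]$ and $x_0\neq0$, such that*

$$F(x_T)\ \ge\ \frac{c^3}{290}\,\kappa^{\gamma}F(x_0)\ \ge\ \frac{c^3}{580}\,\frac{L\|x_0\|^2}{(hT)^{1-\gamma}}.$$

*Proof.* We construct the run on a continuum of eigenvalues $\lambda$ of $\Lambda$, and then reduce to finitely many.

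**Step 1: an exact solution.** When $k$ rounds remain, use the state and error profiles

$$S_k(\lambda)=\frac{1+bk\lambda}{(1+c\lambda)^k},\qquad R_k(\lambda)=-\frac{b(bk-c)\lambda}{(1+c\lambda)^k}.$$

Since $b=1+c$,

$$(1+b(k-1)\lambda)(1+c\lambda)=(1-\lambda)(1+bk\lambda)+b(bk-c)\lambda^2.$$

Hence $S_{k-1}=(1-\lambda)S_k-\lambda R_k$ for $k\ge1$, which is the recursion in (1).

**Step 2: the distortion constraint.** Weight the eigenvalues by the measure on $(0,\infty)$ given by

$$\nu(d\lambda)=\gamma\lambda^{\gamma-1}(1+c\lambda)^{-1-\gamma}d\lambda,\qquad \nu\big((0,\lambda]\big)=\Big(\frac{\lambda}{1+c\lambda}\Big)^{\gamma}.$$

Put $\psi_k=R_k^2-\alpha^2S_k^2$. We claim that $\int_0^\infty\psi_k\,d\nu\le0$ for every $k\ge1$.

Let $\mathbb E_k$ denote expectation under the probability measure proportional to $(1+c\lambda)^{-2k}\nu(d\lambda)$. Under this measure, $c\lambda$ has the beta prime law with parameters $(\gamma,2k+1)$. Its first two moments are $\gamma/(2k)$ and $\gamma(\gamma+1)/(2k(2k-1))$. Therefore

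$$\mathbb E_k[1+2bk\lambda]=\frac1c,\qquad J_k:=\mathbb E_k[(bk\lambda)^2]=\frac{(1-c)k}{c^2(2k-1)}. \tag{2}$$

The integral of $\psi_k$ is thus a positive multiple of

$$\big((b-c/k)^2-\alpha^2\big)J_k-\alpha^2/c.$$

Here $(b-c/k)^2-\alpha^2=2bc-2bc/k+c^2/k^2\le bc(2k-1)/k$. Multiplying this bound by $J_k$ gives $b(1-c)/c=\alpha^2/c$, which proves the claim.

**Step 3: truncation.** The function $\psi_k$ has the same sign as $b(bk-c)\lambda-\alpha(1+bk\lambda)$. So it starts negative and changes sign at most once. Step 2 therefore gives $\int_0^h\psi_k\,d\nu\le0$.

For $k\le T$ and $\lambda\le1/T$ we have $S_k\le3$. Also $\nu((0,1/T])\le T^{-\gamma}$. Consequently

$$\int_{1/T}^h\psi_k\,d\nu\le9\alpha^2T^{-\gamma}\qquad(1\le k\le T). \tag{3}$$

**Step 4: finitely many coordinates.** By Carathéodory's theorem, we may replace $\nu$ on $[1/T,h]$ by at most $T+2$ atoms $\lambda_j$ of masses $w_j$, preserving its total mass and the integrals of $\psi_1,\dots,\psi_T$ and $S_T^2$. Give coordinate $j$ the eigenvalue $\lambda_j$, and set

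$$(s_t)_j=\sqrt{w_j}\,S_{T-t}(\lambda_j),\qquad (e_t)_j=\sqrt{w_j}\,R_{T-t}(\lambda_j).$$

Add one coordinate with eigenvalue $1/T$, zero error, and initial value $12T^{-\gamma/2}$. Since $(1-1/T)^T\ge1/4$, its square stays at least $9T^{-\gamma}$ through round $T$. By (3), $\|e_t\|^2\le\alpha^2\|s_t\|^2$ for all $t<T$. So the run has distortion $\alpha$, and $H=\Lambda/\eta$ has the stated spectrum.

**Step 5: the gain.** Since $S_0=1$,

$$\|s_T\|^2\ge\nu([1/T,h])+9T^{-\gamma}\ge\nu((0,h])\ge h^\gamma/2.$$

By (2), $\mathbb E_T[(1+bT\lambda)^2]\le1/c^2$. Substituting $u=c\lambda/(1+c\lambda)$ gives

$$\int_0^\infty S_T^2\,d\nu\le c^{-2-\gamma}\int_0^1(1-u)^{2T}\gamma u^{\gamma-1}du\le c^{-3}\,\Gamma(1+\gamma)(2T)^{-\gamma}\le c^{-3}T^{-\gamma}.$$

Thus $\|s_0\|^2\le145c^{-3}T^{-\gamma}$, which proves the first inequality. The second follows from $F(x_0)\ge L\|x_0\|^2/(2\kappa)$. ∎

No attack of the same distortion has a larger exponent, in any dimension.

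**Theorem 2.** *Let $h\le1$. Every quadratic run of distortion $\alpha$ satisfies, for all $T$,*

$$F(x_T)\le\frac{23}{c^2}(1+hT)^{\gamma}\min\Big\{F(x_0),\ \frac{L\|x_0\|^2}{2(1+hT)}\Big\}\le\frac{23}{c^2}\,\kappa^\gamma F(x_0).$$

*Moreover, in every round,*

$$\|x_{t+1}\|^2\le\|x_t\|^2-2\eta c^2F(x_t). \tag{4}$$

*Proof.* **Step 1: a scalar inequality.** For $\lambda\in[0,1]$ and $\tau>0$, put

$$\beta=b\lambda(1+c\lambda),\qquad Q_\tau=1+\beta\tau,\qquad \rho_\tau=1+\frac\gamma\tau+\frac1{4c^2\tau^2}.$$

We claim that for all real $s$ and $e$,

$$\frac{((1-\lambda)s-\lambda e)^2}{Q_\tau}\le\rho_\tau\frac{s^2}{Q_{\tau+1}}+\frac{e^2-\alpha^2s^2}{b^2\tau}. \tag{5}$$

Let $N=1+b\lambda(1-\lambda)\tau$, so that $Q_\tau=N+b^2\lambda^2\tau$. By Cauchy–Schwarz, the left side of (5) is at most $(1-\lambda)^2s^2/N+e^2/(b^2\tau)$. It therefore suffices to prove

$$Q_{\tau+1}\Big(\frac{(1-\lambda)^2}{N}+\frac\gamma\tau\Big)\le\rho_\tau. \tag{6}$$

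We have

$$(1+c\lambda)N-(1-\lambda)Q_{\tau+1}=b\lambda\big(1-(1-\lambda)(1+c\lambda)\big)\ge0.$$

Also $\gamma\beta=(1-c)\lambda(1+c\lambda)\le\lambda$. Hence the left side of (6) is at most

$$(1-\lambda)(1+c\lambda)+\gamma\beta+\frac{\gamma+\gamma\beta}{\tau}\ \le\ 1-c^2\lambda^2+\frac{\gamma+\lambda}{\tau}\ \le\ \rho_\tau.$$

**Step 2: a potential that counts down to round $T$.** Put $\tau_*=1/(c^2h)\ge1$ and $\tau_t=\tau_*+T-t$. Define

$$V_t=\big\langle s_t,\ \big(I+\tau_t\,b\Lambda(I+c\Lambda)\big)^{-1}s_t\big\rangle.$$

Sum (5) over an eigenbasis of $\Lambda$, with $\tau=\tau_{t+1}$. The coefficient $1/(b^2\tau)$ does not depend on $\lambda$, so the last terms have a nonpositive sum by Lemma 1. Thus $V_{t+1}\le\rho_{\tau_{t+1}}V_t$. Furthermore,

$$\sum_{i=0}^{T-1}\frac1{\tau_*+i}\le1+\log(1+hT),\qquad \sum_{i\ge0}\frac1{4c^2(\tau_*+i)^2}\le\frac1{2c^2\tau_*}\le\frac12.$$

It follows that $V_T\le \exp(3/2)(1+hT)^\gamma V_0$.

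Since $\Lambda\preceq b\Lambda(I+c\Lambda)\preceq4hI$ and $\tau_0\ge(1+hT)/h$,

$$V_T\ge\frac{c^2}{5}\|s_T\|^2,\qquad V_0\le\min\Big\{\|s_0\|^2,\ \frac{L\|x_0\|^2}{1+hT}\Big\}.$$

This proves the first inequality, as $5\exp(3/2)<23$. For the second, use the first term of the minimum when $1+hT\le\kappa$. Otherwise use the second term and $F(x_0)\ge\mu\|x_0\|^2/2$.

**Step 3: distance.** Write $g_t=H^{1/2}w$ with $w=s_t+e_t$. Since $\eta H\preceq I$,

$$\|x_t\|^2-\|x_{t+1}\|^2\ge\eta\big(2\langle s_t,w\rangle-\|w\|^2\big)=\eta\big(\|s_t\|^2-\|e_t\|^2\big)\ge\eta c^2\|s_t\|^2.$$

This is (4). ∎

**Remark 2.** In terms of the ratio $K=(1+\alpha)/(1-\alpha)$, the exponent is $\gamma=\big((\sqrt K-1)/(\sqrt K+1)\big)^2$. By (4), the attack of Theorem 1 raises the loss by an unbounded factor while every step moves closer to the optimum.

#### 5.2.1 Toy Example

Take $\alpha=0.6$, $\Lambda=\mathrm{diag}(\epsilon,1)$ and $s_0=(1,0)$. The attacker uses $e_t=(0,-0.6\|s_t\|)$. In the limit $\epsilon\to0$, the first coordinate stays at $1$. The second runs through $0,\ 0.6,\ 0.700,\ 0.732,\dots$ and tends to $0.75$. The loss is multiplied by $1.5625=1/(1-\alpha^2)$.

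With more eigenvalues, all widely separated, the attacker can fill the coordinates from slow to fast and gain nearly this factor each time. Theorem 1 finds the best way to overlap these stages within a given spectral range.

### 5.3 SMOOTH CONVEX LOSSES

For general convex losses, the exponent is of first order in $\alpha$.

**Theorem 3.** *Let $h\le1$ and $0<\omega<\alpha$. There is $c_1>0$, depending only on $\alpha,\omega,h$, such that for every $T\ge1$ some convex run of distortion $\alpha$ satisfies*

$$F(x_T)\ge c_1T^{\omega}\max\big\{F(x_0),\ L\|x_0\|^2/T\big\}>0.$$

*Proof.* Rescale the losses so that $\eta=1$ and $L=h$. Let $W$ be a large integer, and put $\tau_j=W^2+W+T-j$ for $0\le j\le T+W$.

**Step 1: an auxiliary sequence.** Take orthonormal vectors $z_0,u_0,u_1,\dots,u_{T+W}$. Write $Z_j=\|z_j\|^2$, start from $y_0=(\tau_0+1)z_0/\omega$, and define

$$\xi_j=2\sqrt{\frac{\tau_jZ_j}{1+\omega}}\;u_j,\qquad \bar g_j=z_j+\xi_j,\qquad z_{j+1}=z_j-\frac{1+\omega}{2\tau_j}\xi_j,\qquad y_{j+1}=y_j-\bar g_j.$$

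Orthogonality gives

$$Z_{j+1}=\Big(1+\frac{1+\omega}{\tau_j}\Big)Z_j,\qquad \langle\bar g_i,\bar g_j\rangle=\langle z_{j+1},\bar g_j\rangle=-Z_j\quad(i>j).$$

Put $\phi_j=\langle z_j,y_j\rangle$. Then $\phi_{j+1}=\phi_j+Z_j$, and induction gives $\phi_j=(\tau_j+1)Z_j/\omega$. Hence

$$\frac{\phi_{j+1}}{\phi_j}=1+\frac{\omega}{\tau_j+1},\qquad Z_j\le\frac{\phi_j}{W^2},\qquad \|\bar g_j\|^2\le\frac{4\omega}{1+\omega}\phi_j\le2\phi_j. \tag{7}$$

For $j\le i$ we have $\langle\bar g_i,y_j\rangle=\phi_j$. For $j>i$, since $Z_j$ is increasing,

$$\langle\bar g_i,y_j\rangle=\phi_i-\|\bar g_i\|^2+(j-i-1)Z_i\ \in\ \big[\phi_i-\|\bar g_i\|^2,\ \phi_j\big]. \tag{8}$$

**Step 2: moving averages.** For $0\le t\le T$, let $x_t$ and $g_t$ be the averages of $y_j$ and $\bar g_j$ over $t\le j<t+W$. Then $x_{t+1}=x_t-g_t$.

Below, $o(1)$ refers to $W\to\infty$ and is uniform in $T$ and all indices. By (7), $\phi_j$ varies by a factor $1+o(1)$ within one window. The inner products from Step 1 give, for all $t,t'$,

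$$\langle g_{t'},x_t\rangle\le(1+o(1))\phi_t,\qquad \langle g_{t'},g_t\rangle\ge-o(1)\phi_t,\qquad \|g_t\|^2\le o(1)\phi_t.$$

The last bound uses that distinct $\bar g_j$ have negative inner products. Fewer than half of the pairs $(i,j)$ in a window have $j>i$, so (7) and (8) also give

$$\langle g_t,x_t\rangle\ge\Big(1-\frac{2\omega}{1+\omega}-o(1)\Big)\phi_t=\Big(\frac{1-\omega}{1+\omega}-o(1)\Big)\phi_t.$$

Put $p_t=x_t-g_t/h$ and $r=(1-\alpha)/(1+\alpha)$. Since $r<(1-\omega)/(1+\omega)$, we can fix $W$, independently of $T$, so that

$$\langle g_t,p_t\rangle\ge r\max\Big\{\phi_t,\ \max_{t'}\langle g_{t'},p_t\rangle\Big\},\qquad \max_{t'}\langle g_{t'},x_0\rangle\le2\phi_0. \tag{9}$$

**Step 3: the losses.** Define

$$G(x)=\max\Big\{0,\ \max_t\langle g_t,x\rangle\Big\},\qquad G_t(x)=\max\{rG(x),\ \langle g_t,x\rangle\}.$$

Let $\operatorname{env}G(x)=\min_u\{G(u)+\frac h2\|x-u\|^2\}$ denote the Moreau envelope, which is convex and $h$-smooth. Set

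$$F_t=\operatorname{env}G_t,\qquad F=\frac{\operatorname{env}G}{1+\alpha}.$$

We have $rG\le G_t\le G$ and $\operatorname{env}(rG)\ge r\operatorname{env}G$. So every $F_t$ is $\alpha$-similar to $F$. By (9), $g_t\in\partial G_t(p_t)$. Therefore $p_t$ attains the minimum defining $F_t(x_t)$, and $\nabla F_t(x_t)=g_t$. The sequence is a convex run of distortion $\alpha$.

**Step 4: the gain.** By (9), $F(x_T)\ge r\phi_T/2$ and $F(x_0)\le2\phi_0$. By (7), $\|y_{j+1}\|^2=\|y_j\|^2-2\phi_j+\|\bar g_j\|^2\le\|y_j\|^2$. Hence $\|x_0\|^2\le\|y_0\|^2=(\tau_0+1)\phi_0/\omega$. Finally,

$$\frac{\phi_T}{\phi_0}\ge\prod_{j<T}\Big(1+\frac1{\tau_j+1}\Big)^{\omega}=\Big(1+\frac{T}{W^2+W+2}\Big)^\omega.$$

These bounds prove the theorem. ∎

**Theorem 4.** *Let $h<1$. Put $A_-=(1-h)(1-\alpha)$, $A_+=1+\alpha$ and $\alpha_h=(A_+-A_-)/(A_++A_-)$. Then $\alpha_h\le\alpha+h$, and every convex run of distortion $\alpha$ satisfies*

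$$F(x_T)\le\frac{22}{1-\alpha}(1+hT)^{\alpha_h}\min\Big\{F(x_0),\ \frac{L\|x_0\|^2}{2(1+hT)}\Big\}.$$

*Proof.* Direct calculation gives $\alpha_h-\alpha=h(1-\alpha^2)/(2-h(1-\alpha))\le h$.

A nonnegative $L$-smooth function satisfies $\|\nabla F_t\|^2\le2LF_t$. With convexity and similarity, this gives, for every $u$,

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\eta A_-F(x_t)+2\eta A_+F(u). \tag{10}$$

Put $\theta_k=k\eta(A_++A_-)$ and

$$M_k(x)=\min_u\Big\{F(u)+\frac{\|x-u\|^2}{2\theta_k}\Big\}.$$

Let $u$ attain $M_{k+1}(x_t)$, and put $U=\|x_t-u\|^2/(2\theta_{k+1})$. Since $(x_t-u)/\theta_{k+1}\in\partial F(u)$, we have $F(x_t)\ge F(u)+2U$. Using the same $u$ in $M_k(x_{t+1})$ and applying (10),

$$\theta_kM_k(x_{t+1})\le\big(\theta_k+\eta(A_+-A_-)\big)F(u)+(\theta_{k+1}-2\eta A_-)U.$$

The two coefficients on the right are equal. Hence

$$M_k(x_{t+1})\le(1+\alpha_h/k)\,M_{k+1}(x_t).$$

Take $k_0=\lceil1/h\rceil$ and iterate to obtain

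$$M_{k_0}(x_T)\le\exp(1)(1+hT)^{\alpha_h}M_{k_0+T}(x_0).$$

We have $\theta_{k_0+T}\ge(1+hT)/L$. So the choices $u=x_0$ and $u=0$ bound $M_{k_0+T}(x_0)$ by the minimum in the statement. Smoothness gives, for all $x,u$,

$$(1-\alpha)F(x)\le F_0(x)\le2F_0(u)+L\|x-u\|^2\le4F(u)+L\|x-u\|^2.$$

Since $\theta_{k_0}\le4/L$, we conclude that $(1-\alpha)F\le8M_{k_0}$. The theorem follows from $8\exp(1)<22$. ∎

## 6 CASE STUDY

We now show that Byzantine workers can produce these runs against the rules of Section 4, and that one rule holds them to a small distortion.

### 6.1 MEDIAN AND KRUM

We use the same relations between $m$ and $q$ as Xie et al. (2019). Here each honest worker holds one fixed loss and reports its exact gradient.

**Theorem 5.** *Consider $\mathtt{Median}$ with $m=2q+1$, or $\mathtt{Krum}$ with $m=2q+3$, and let $m-q\ge2T$. Each run of Theorems 1 and 3 occurs in a system whose honest losses are $\alpha$-similar to $F$. The Byzantine set is fixed, and its members only copy honest gradients.*

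*Proof.* Distribute $F_0,\dots,F_{T-1}$ among the honest workers, giving each loss to at least two. In round $t$, all Byzantine workers send $\nabla F_t(x_t)$. At least $q+2$ inputs then equal this vector. They form a majority, so $\mathtt{Median}$ returns it. $\mathtt{Krum}$ uses $q+1$ neighbors, so these inputs have score zero. Any different vector occurs at most $q+1$ times and has positive score. ∎

**Remark 3.** The average honest loss is also $\alpha$-similar to $F$, so the lower bounds hold for it up to a factor $(1-\alpha)/(1+\alpha)$. Theorems 2 and 4 bound every attack that keeps the aggregate in the convex hull of the honest gradients. Forged vectors may do more harm against these two rules.

### 6.2 EVERY CONSISTENT RULE

The next attack uses i.i.d. workers and an arbitrarily small Byzantine fraction. It makes each round look like clean data from a slightly different model.

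**Theorem 6.** *Fix $\delta\in(0,1/2)$, $n\ge1$, $\sigma\ge0$, $h\le1$ and $\kappa=hT\ge2$. Let $q=\lfloor\delta m\rfloor$. There is a Gaussian regression model with spectrum in $[L/\kappa,L]$ for which the following attacks succeed against every consistent rule, with probability tending to one as $m\to\infty$.*

*(a) From a suitable $x_0\ne x^*$, the attacker achieves*

$$F(x_T)\ge\frac{\kappa^{\delta^2/(4n)}}{500}\,F(x_0).$$

*(b) If $\sigma>0$, then from any starting point the attacker achieves, at a deterministic round $t$,*

$$F(x_t)\ge\frac{\kappa^{\delta^2/(4n)}}{1000}\cdot\frac{\delta^2\sigma^2}{n}.$$

*Proof.* Suppose the minibatch law of another Gaussian regression model is at total variation distance less than $\delta$ from the true one. The attacker applies a maximal coupling independently to each worker's minibatch, and replaces the gradient whenever the minibatch changes. If more than $q$ minibatches change, it does nothing. By the law of large numbers, this exception has probability tending to zero. Outside it, the server's inputs coincide with $m$ correct gradients from the other model. We say that the attacker *simulates* that model.

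(a) Apply Theorem 1 with $\alpha=\delta/\sqrt n$, and take $H_t$ from Lemma 1. Then

$$\mathrm{KL}\big(N(0,H_t)\,\|\,N(0,H)\big)=-\tfrac12\log(1-r_t^2)\le\tfrac23\alpha^2.$$

Keep the conditional law of the labels unchanged. By Pinsker's inequality, the two minibatch laws are within $\sqrt{n\alpha^2/3}=\delta/\sqrt3$. So the attacker can simulate covariance $H_t$ in round $t$.

By consistency and induction over the $T$ rounds, the iterates converge in probability to those of $x_{t+1}=x_t-\eta H_tx_t$. This is the run of Theorem 1. The claim follows from $\gamma\ge\delta^2/(4n)$ and $c^3/290>1/500$.

(b) Rescale the initial point of that run to a point $x'$ with $\|x'\|_H=\delta\sigma/\sqrt n$. The model with covariance $H$ and regression vector $x'$ has minibatch divergence $\delta^2/2$ from the truth. Its total variation distance is thus at most $\delta/2$.

While the attacker simulates this model, the limiting iterates follow $x\mapsto x-\eta H(x-x')$ and tend to $x'$. After sufficiently many rounds, it switches to the attack in (a). The limiting map of that attack is linear, and $F(x')=\delta^2\sigma^2/(2n)$. The strict inequality $c^3/290>1/500$ absorbs the approximation error. ∎

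**Remark 4.** The attack in (a) never uses an incorrectly labeled example. Part (b) carries the result back to the noisy setting. For $n=1$, the large-sample minimax excess risk under Huber contamination is of order $\delta^2\sigma^2$ (Gao, 2020). No consistent rule keeps the iterates of SGD within a $\kappa$-independent factor of that level against our attacker.

### 6.3 MINIMUM DISTANCE

The order $\delta^2$ of the exponent cannot be improved.

**Theorem 7.** *There is an absolute constant $C$ with the following property. Consider Gaussian regression with $\sigma=0$, $n=1$ and $h\le1$. Let $p\in(0,1)$ and suppose*

$$\alpha:=C\Big(\frac qm+\sqrt{\frac{d+\log(T/p)}{m}}\Big)\le\frac12.$$

*Under any attack, with probability at least $1-p$, SGD with $\mathtt{MinDist}$ satisfies, for all $t\le T$,*

$$F(x_t)\le31\,\kappa^{\alpha^2}F(x_0),\qquad \|x_t\|^2\le(1-3\eta\mu/4)^t\|x_0\|^2.$$

*Proof.* We use the Vapnik–Chervonenkis inequality for halfspaces (see Devroye and Lugosi, 2001). With probability at least $1-p'$, the empirical law of $m$ i.i.d. points in $\mathbb R^d$ is within $C_0\sqrt{(d+\log(1/p'))/m}$ of their law in the distance $D$, where $C_0$ is absolute.

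Apply this in each round, conditionally on the past, with $p'=p/T$. Replacing $q$ inputs changes the empirical law by at most $q/m$. So with probability at least $1-p$, every fitted pair satisfies

$$D(P_{H,x_t},P_{H',x'})\le\epsilon:=\frac{2q+1}{m}+2C_0\sqrt{\frac{d+\log(T/p)}m}.$$

Taking $C$ large makes $\epsilon$ as small as needed below. Write $x=x_t$. If exactly one of $x,x'$ is zero, the distance is $1$, which is excluded. If both are zero, the output is exact. Assume that neither is zero.

Fix $u\ne0$, and put $A=\|u\|_H\|x\|_H$ and $\rho=\langle u,Hx\rangle/A$. Polar coordinates for a planar Gaussian show that

$$Y:=\langle u,a\rangle\langle a,x\rangle\ \overset{\text{law}}{=}\ A\,X(\rho+\cos\Theta),$$

where $X$ is standard exponential and $\Theta$ is an independent uniform angle. Thus

$$\Pr(Y<0)=\frac{\arccos\rho}{\pi},\qquad \Pr(|Y|>zA)=\Psi(\rho,z):=\mathbb E\exp\Big(-\frac{z}{|\rho+\cos\Theta|}\Big).$$

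Define $A'$ and $\rho'$ in the same way from $(H',x')$. The event $Y<0$ is a halfspace in the gradient, so $|\rho-\rho'|\le\pi\epsilon$. The event $|Y|>A$ is a union of two disjoint halfspaces, so $|\Psi(\rho,1)-\Psi(\rho',A/A')|\le2\epsilon$. The function $y\mapsto\exp(-1/|y|)$ is $1$-Lipschitz. Therefore

$$|\Psi(\rho',1)-\Psi(\rho',A/A')|\le(2+\pi)\epsilon.$$

With probability at least $1/3$, we have $|\rho'+\cos\Theta|\in[1/2,2]$. So the decreasing function $\Psi(\rho',\cdot)$ has derivative at most $-\exp(-4)/6$ on $(0,2]$. For small $\epsilon$, this forces $|A/A'-1|=O(\epsilon)$. Hence

$$|\langle u,H'x'-Hx\rangle|=|A'\rho'-A\rho|\le O(\epsilon)\,\|u\|_H\|x\|_H,$$

with an absolute implied constant. Taking the supremum over $u$ gives $\|e_t\|\le O(\epsilon)\|s_t\|\le\alpha\|s_t\|$ for large $C$. Now apply Lemma 1 and Theorem 2, with $\gamma\le\alpha^2$ and $c^2\ge3/4$. ∎

With $q=0$, the same estimate shows that $\mathtt{MinDist}$ is consistent. So for $\sigma=0$, $n=1$, small $\delta$ and $m\to\infty$, the best worst-case loss amplification among consistent rules is $\kappa^{\Theta(\delta^2)}$, up to constant factors.

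### 6.4 DISCUSSION

Under interpolation, convergence and the safety of individual iterates are separate properties. $\mathtt{MinDist}$ converges linearly, and yet it cannot prevent a large loss at a round chosen by the attacker, such as a scheduled checkpoint. Averaging the iterates does protect the rate. Summing (4) gives $\sum_tF(x_t)\le\|x_0\|^2/(2\eta c^2)$, so the averaged model of a quadratic run has loss $O(1/T)$.

Our results have limits. They concern worst-case losses and constant-step SGD without momentum or preconditioning. For small $\delta$, a large amplification requires a very large condition number, and we make no empirical claim. Theorem 6 is asymptotic in $m$ and uses changing Byzantine identities. We do not give an efficient implementation of $\mathtt{MinDist}$. The constant in $\Theta(\delta^2)$ remains open, as does the exact convex exponent at a fixed step size.

## 7 CONCLUSION

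Interpolation removes the noise floor, but manipulations that are small relative to the current loss still compound over time. We determined the resulting exponent exactly for least squares, and in the small-step limit for smooth convex losses. In Gaussian regression, no consistent aggregation rule removes the effect, however small the Byzantine fraction.
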